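# Minimax Rates for Large Additive Dynamic Covariance Matrices with Many Conditioning Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate a sparse $d\times d$ covariance matrix that depends on $p$ conditioning variables, in operator norm and uniformly over their values. Both $d$ and $p$ may diverge with the sample size $n$. The data are geometrically mixing with sub-Gaussian coordinates, and the conditioning variables satisfy a non-collinearity condition. The target is built from the best additive approximations to the first two conditional moments, whose components are Hölder smooth of order $\beta\ge3/2$. We first extend the uniform convergence theorem of Chen, Li and Linton to this setting. We then obtain a faster rate when the additive model is correct, the spectrum and the norm of the mean are bounded, and the innovations have independent sub-Gaussian coordinates. For $\beta=2$, $d\ge n$ and at most $c_d\ge4$ nonzero entries per row, the rate is

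$$c_d\,p^{3/5}(\log d/n)^{2/5}+c_d^{1/5}\,p\,(\log n/n)^{2/5}.$$

Whenever it tends to zero, this rate is minimax optimal and is attained without knowledge of $c_d$. Without the bound on the spectrum, $c_d^{1/5}$ must be replaced by $c_d$.

*Keywords:* additive model, dynamic covariance matrix, minimax rate, sparsity, uniform convergence.

## 1 Introduction

Portfolio choice requires a covariance matrix that is large and that moves with market conditions. When the matrix is static and sparse, thresholding (Bickel and Levina, 2008; Rothman, Levina and Zhu, 2009) attains the minimax rate in operator norm (Cai and Zhou, 2012). Chen, Xu and Wu (2013) and Chen and Leng (2016) combine thresholding with kernel smoothing in one conditioning variable. Kim and Zhang (2026) allow many variables in a parametric Cholesky model. Yu *et al* (2025) use random forests for independent data and impose no additive structure, but the exponent in their rate is inversely proportional to the number of variables.

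Suppose that we observe $(U_t,X_{t+1})$, $t=1,\dots,n$, with $U_t\in\mathcal U=[0,1]^p$ and $X_{t+1}\in\mathbb R^d$. Write

$$\mathcal M_0(u)=\mathsf E(X_{t+1}\mid U_t=u),\qquad \mathcal C_0(u)=\mathsf E(X_{t+1}X_{t+1}^\intercal\mid U_t=u),\qquad \Sigma_0=\mathcal C_0-\mathcal M_0\mathcal M_0^\intercal .$$

Chen, Li and Linton (2017), henceforth CLL, approximate each entry of $\mathcal M_0$ and $\mathcal C_0$ by model averaging marginal regression (MAMAR). This gives a proxy $\Sigma_A^\star$ for $\Sigma_0$. For fixed $p$, bandwidth $h$ and rows with $\ell_q$ mass at most $c_d$, their Theorem 1 gives the rate

$$c_d\Big\{h^2+\sqrt{\ell/(nh)}\Big\}^{1-q},\qquad \ell=\log(d\vee n),\tag{1.1}$$

uniformly over the interior of $\mathcal U$. The published version (2019) also considers diverging $p$. Our numbered references are to the 2017 version.

The bound (1.1) has the form $c_d\times(\text{largest entrywise error})^{1-q}$, as do those of Chen and Leng (2016) and Yu *et al* (2025). We show that this form is not sharp in general when $p$ diverges, and we find the rate that is. Our target is the best additive approximation, assumed $\beta$-smooth with $\beta\ge3/2$. The conditioning variables satisfy the non-collinearity condition (3.1). There are three main results.

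1. Under the mixing and tail conditions of CLL, Theorem 1 gives the rate $c_d\tau_h^{1-q}$ on all of $\mathcal U$, provided that $\tau_h\log^4n\to0$ and $h$ is not too small. Here
$$\tau_h=ph^\beta+\sqrt{vp(\ell+p\log n)/(nh)},\tag{1.2}$$
and $v$ is a long-run variance factor, bounded under standard conditions and never more than $O(\log^3n)$. Corollary 1 treats CLL's own target $\Sigma_A^\star$ for fixed $p$.

2. Suppose also that the additive model is correct, with bounded spectrum, a mean of bounded norm, and innovations with independent sub-Gaussian coordinates. Theorem 2 then improves the rate to $c_d\nu_h^{1-q}+\mu_h$ whenever $\nu_h+\mu_h\le1$, where
$$\nu_h=ph^\beta+\sqrt{p\ell/(nh)},\qquad \mu_h=p\sqrt{\log n/(nh)}.\tag{1.3}$$
The term $\nu_h$ is the entrywise error at a single $u$. The price $\mu_h$ of uniformity in $u$ is paid only once and is not multiplied by $c_d$. The gain can be a power of $n$.

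3. Let $d\ge n$ and $c_d\ge4$, and suppose that the optimised rates tend to zero. Theorem 4 shows that the second rate is minimax for every $0\le q<1$. It also shows that the first is minimax under its weaker assumptions if $v=O(1)$ and either $q=0$ or $p\log n=O(\ell)$. Theorem 3 attains the second rate without knowledge of $q$ or $c_d$.

Several ingredients come from earlier work. Additive approximation goes back to Stone (1985), and Ferrere, Gamboa and Loubes (2026) give $L^2$ minimax rates for scalar additive regression with diverging $p$. Our weights combine minimax linear estimation (Donoho, 1994), a preliminary undersmoothed fit (Horowitz, Klemelä and Mammen, 2006), and the predictable weights of online debiasing (Deshpande *et al*, 2018; Deshpande, Javanmard and Mehrabi, 2023). Deshpande and Montanari (2016) threshold a covariance matrix below the maximal noise level. Bellec, Lecué and Tsybakov (2018) show that the Lasso penalty need not grow with the confidence level. One of our lower bounds adapts the construction of Cai and Zhou (2012).

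Section 2 defines the estimator and Section 3 gives its convergence rates. Section 4 covers bandwidth choice and optimality, and Section 5 concludes. Proofs are in the appendices. We write $\|\cdot\|_O$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ for the operator, Frobenius and largest-entry norms, and $\|A\|_{\mathcal U}=\sup_{u\in\mathcal U}\|A(u)\|_O$. For a function $g$ on $\mathcal U$, $\|g\|^2=\mathsf Eg^2(U_t)$ and $\|g\|_\infty=\sup_{\mathcal U}|g|$. For vectors, $\|\cdot\|$ is the Euclidean norm. The positive constants $C,c$ depend only on the constants in the assumptions and the tuning constants. All statements are for sufficiently large $n$.

## 2 Estimation methodology

### 2.1 The optimal additive approximation

Set $X_{t0}=1$ and $Y_{t,ij}=X_{t+1,i}X_{t+1,j}$ for $0\le i,j\le d$. Let $\mathcal H$ be the space of functions $g(u)=g_0+\sum_{k=1}^pg_k(u_k)$ with square-integrable components. It is closed under (3.1) below. Let $f_{ij}$ be the $L^2$ projection of $Y_{t,ij}$ on $\mathcal H$, and put $\varepsilon_{t,ij}=Y_{t,ij}-f_{ij}(U_t)$. Then

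$$\mathsf E[g(U_t)\varepsilon_{t,ij}]=0\quad\text{for all }g\in\mathcal H.\tag{2.1}$$

Our target is

$$\Sigma^\circ(u)=\big[f_{ij}(u)-f_{0i}(u)f_{0j}(u)\big]_{1\le i,j\le d}.\tag{2.2}$$

To compare it with MAMAR, let $c_{ij,k}(y)=\mathsf E(Y_{t,ij}\mid U_{tk}=y)$. Let $\Omega_{ij}$ be the covariance matrix of $(c_{ij,k}(U_{tk}))_{k\le p}$, and let $V_{ij}$ be its diagonal. The proxy $\Sigma_A^\star$ is (2.2) with $f_{ij}$ replaced by

$$f^\star_{ij}(u)=\mathsf EY_{t,ij}+\sum_{k=1}^p(\Omega_{ij}^{-1}V_{ij})_k\,\{c_{ij,k}(u_k)-\mathsf EY_{t,ij}\}.\tag{2.3}$$

Since $f^\star_{ij}\in\mathcal H$, the function $f_{ij}$ approximates the true conditional moment at least as well in $L^2$. The two agree when MAMAR is exact or the conditioning variables are pairwise independent. If $\mathcal M_0$ and $\mathcal C_0$ have additive entries, then $\Sigma^\circ=\Sigma_0$, whatever the dependence among the conditioning variables.

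### 2.2 Shrinkage estimation with sequential weights

Let $r=\lceil\beta\rceil-1$. For $1/b\in\mathbb N$, divide $[0,1]$ into cells of length $b$. Let $Q_b$ act on $g\in\mathcal H$ by projecting each component, in Lebesgue $L^2$, on the functions that are polynomials of degree at most $r$ on each cell. Given $h$ with $1/h\in\mathbb N$, define

$$D=p/h,\qquad h_0=h/\lceil D^{1/(2\beta)}\rceil,\qquad \mathcal G=Q_{h_0}\mathcal H,\qquad [g]=\|g-Q_hg\|_\infty .$$

With $\iota$ as in Assumption 3 below, put $J=\lceil6/\iota\rceil$ and $N=\lfloor n/(2J+1)\rfloor$. Define separated blocks and their inner products by

$$I_l=\{2lN+1,\dots,(2l+1)N\},\qquad \langle g,g'\rangle_l=\frac1N\sum_{t\in I_l}g(U_t)g'(U_t),\qquad 0\le l\le J.$$

**Stage 1.** Round $u$ to the nearest point $\bar u$ of the grid $\{0,n^{-2},2n^{-2},\dots,1\}^p$. Start from the functional $\Lambda_1(g)=g(\bar u)$, and for $l=1,\dots,J$ compute

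$$W_l=\arg\min_{g\in\mathcal G}\Big\{\langle g,g\rangle_0+\frac{[g]^2}{D}-2\Lambda_l(g)\Big\},\qquad \Lambda_{l+1}(g)=\langle W_l,g\rangle_0-\langle W_l,g\rangle_l.\tag{2.4}$$

These problems are strictly convex if $\langle\cdot,\cdot\rangle_0$ is positive definite on $\mathcal G$. If it is not, set every $W_l=0$. Put $w_t(u)=W_l(U_t)/N$ for $t\in I_l$, $1\le l\le J$, and $w_t(u)=0$ for other $t$.

Each block corrects the discrepancy left by the one before it. The weight $w_t(u)$ depends only on $U_1,\dots,U_t$, so the conditioning variables may include functions of lagged returns.

**Stage 2.** For a level $T\in(0,\infty]$, let $Y^{(T)}=(-T)\vee(Y\wedge T)$ and set

$$\widehat f_{ij}(u)=\sum_{t=1}^nw_t(u)Y^{(T)}_{t,ij},\qquad \widehat\Sigma(u)=\big[\widehat f_{ij}(u)-\widehat f_{0i}(u)\widehat f_{0j}(u)\big]_{1\le i,j\le d}.$$

Let $s_\rho$ be any function with $s_\rho(z)=0$ for $|z|\le\rho$ and $|s_\rho(z)-z|\le\rho$ for all $z$. Hard thresholding, soft thresholding and SCAD all qualify. The final estimator $\widetilde\Sigma_h(u)$ applies $s_\rho$ to each entry of $\widehat\Sigma(u)$.

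## 3 Large sample theory

### 3.1 Technical assumptions

The constants below do not depend on $n$, $d$ or $p$. Let $\mathcal F_t=\sigma\{(X_s,U_s):s\le t\}$.

**Assumption 1.**

(i) The process $\{(X_t,U_t)\}$ is stationary and $\alpha$-mixing, with $\alpha(k)\le c_\alpha e^{-k/c_\alpha}$.

(ii) $\max_i\mathsf E\exp(s_0X_{ti}^2)\le c_X$ for some $s_0>0$.

(iii) Each $U_{tk}$ has a density bounded below by $c_f>0$ on $[0,1]$.

(iv) There is $c_U>0$ such that, for all square-integrable $g_1,\dots,g_p$,

$$\mathsf{Var}\sum_kg_k(U_{tk})\ge c_U\sum_k\mathsf{Var}\,g_k(U_{tk}).\tag{3.1}$$

**Assumption 2.** For some $\beta\ge3/2$ and $L$, every $f_{ij}$ satisfies $\|f_{ij}\|_\infty\le L$ and has univariate components of Hölder norm at most $L$. That is, their derivatives of orders $0,\dots,r$ are bounded by $L$, and the $r$-th is Hölder continuous with exponent $\beta-r$ and constant $L$.

**Assumption 3.** $(p/h)^{1+1/(2\beta)}\le n^{1-\iota}$ for some $\iota\in(0,1)$.

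**Assumption 4.** The entries of $\mathcal M_0$ and $\mathcal C_0$ are additive, $\sup_u\|\mathcal M_0(u)\|+\|\Sigma_0\|_{\mathcal U}\le K$, and

$$X_{t+1}=\mathcal M_0(U_t)+\Sigma_0^{1/2}(U_t)\eta_{t+1}.$$

Given $\mathcal F_t$, the coordinates of $\eta_{t+1}$ are independent, with mean zero, variance one and sub-Gaussian norm at most $K$.

Assumptions 1(i)–(iii) follow CLL, but the densities need not be smooth. Condition (3.1) concerns the design alone. It holds for pairwise independent variables, and for Gaussian copulas whose correlation matrix has eigenvalues bounded away from zero (Guo and Zhang, 2022). It replaces CLL's Assumption 2(ii), which places the eigenvalues of every $\Omega_{ij}$ in a fixed interval $[\underline c,\bar c]$ with $\underline c>0$. That assumption fails when $\mathcal M_0=0$. It also forces $p$ to be bounded, because

$$p\,\underline c^2/\bar c\le V_{ij}^\intercal\Omega_{ij}^{-1}V_{ij}\le\mathsf{Var}\,Y_{t,ij}.$$

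Assumption 3 holds automatically for the bandwidths of Section 4. Assumption 4 is not used in Theorem 1.

The factor $v\ge1$ in (1.2) is any number such that

$$\sum_{s\in\mathbb Z}\big|\mathsf{Cov}\big(g(U_0)\varepsilon_{0,ij},\,g(U_s)\varepsilon_{s,ij}\big)\big|\le v\tag{3.2}$$

for all $i,j$ and all $g\in\mathcal H$ with $\|g\|\le1$ and $\|g\|_\infty\le n$. One may always take $v=C\log^3n$. Indeed, splitting at $|\varepsilon_{0,ij}|=C\log n$ bounds the variance, and hence each term, by $C\log^2n$. Lags beyond $C\log n$ contribute $O(1)$ by (A.2) below.

One may take $v=O(1)$ if $\mathsf E(X_{t+1,i}^4\mid U_t)$ is uniformly bounded and either $\mathsf E(\varepsilon_{t,ij}\mid\mathcal F_t)=0$ or the maximal correlation coefficients of the process are summable. The exponential inequality leading to CLL's (B.9) also relies on a variance bound of this kind, although none is listed among their assumptions.

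### 3.2 Asymptotic properties

For $0\le q<1$ and $c_d\ge1$, let $\mathcal S(q,c_d)$ be the class of symmetric matrix functions with

$$\sup_{u\in\mathcal U}\max_i\sum_{j=1}^d|\sigma_{ij}(u)|^q\le c_d,$$

where $0^0=0$. Below, $C_\rho$ is any sufficiently large constant.

**Theorem 1.** *Suppose that Assumptions 1–3 hold, $\Sigma^\circ\in\mathcal S(q,c_d)$ and $\tau_h\log^4n\to0$. Take $T=\log^2n$ and $\rho=C_\rho\tau_h$. With probability at least $1-C/n$, the following hold.*

*(i) $\|\widetilde\Sigma_h-\Sigma^\circ\|_{\mathcal U}\le Cc_d\tau_h^{1-q}$, and each entry of $\widetilde\Sigma_h(u)$ is zero wherever that of $\Sigma^\circ(u)$ is zero.*

*(ii) If also $\inf_u\lambda_{\min}(\Sigma^\circ(u))\ge c$ and the bound in (i) tends to zero, a bound of the same order holds for $\|\widetilde\Sigma_h^{-1}-(\Sigma^\circ)^{-1}\|_{\mathcal U}$.*

The method also applies to CLL's target. Estimate each $c_{ij,k}$ by the moment estimator of Section 2.2, using $U_{tk}$ as the only conditioning variable. In (2.3), insert these estimates, the sample covariance matrix of their values at the observations, and the sample mean of one of them for $\mathsf EY_{t,ij}$. Then form (2.2) and shrink.

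**Corollary 1.** *Let $p$ be fixed and suppose that Assumptions 1(i)–(iii) and 3 hold. Suppose that the $c_{ij,k}$ have $\beta$-Hölder norm at most $L$, with $\beta\ge3/2$, and that $\lambda_{\min}(\Omega_{ij})\ge c$ for $(i,j)\ne(0,0)$. Let $v$ satisfy (3.2) in each of the $p$ univariate problems. If $\Sigma_A^\star\in\mathcal S(q,c_d)$ and $\tau_h\log^4n\to0$, then, with the same $T$ and $\rho$, the conclusions of Theorem 1 hold for this estimator and the target $\Sigma_A^\star$.*

For $\beta=2$ and $v=O(1)$, this extends (1.1) to the boundary of $\mathcal U$. With $h\asymp(\ell/n)^{1/5}$ it allows $\log d=n^\zeta$ for every $\zeta<1$, whereas CLL's Assumption 3 requires $\log d=o(n^{1/4})$.

The next theorem is our main upper bound.

**Theorem 2.** *Suppose that Assumptions 1–4 hold, $\Sigma_0\in\mathcal S(q,c_d)$ and $\nu_h+\mu_h\le1$. Take $T=\infty$ and $\rho=C_\rho\nu_h$. With probability at least $1-C/n$, the following hold.*

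*(i) $\|\widetilde\Sigma_h-\Sigma_0\|_{\mathcal U}\le C\big(c_d\nu_h^{1-q}+\mu_h\big)$.*

*(ii) If also $\inf_u\lambda_{\min}(\Sigma_0(u))\ge c$ and the bound in (i) tends to zero, a bound of the same order holds for $\|\widetilde\Sigma_h^{-1}-\Sigma_0^{-1}\|_{\mathcal U}$.*

When $p\log n\gg\ell$, this threshold can lie far below the largest noise over $u$. Some noise entries may therefore survive. The proof shows that at each $u$ there are few of them and that their total Frobenius norm is small.

## 4 Bandwidth selection and minimax optimality

### 4.1 Choice of the bandwidth

Put $\gamma=\beta/(2\beta+1)$ and $\beta_q=\beta(1-q)$, and define

$$R_1=c_d\Big\{p^{1-\gamma}\Big(\frac\ell n\Big)^{\gamma}\Big\}^{1-q},\qquad R_2=p\Big(\frac{c_d}{p^q}\Big)^{\frac1{2\beta_q+1}}\Big(\frac{\log n}n\Big)^{\frac{\beta_q}{2\beta_q+1}},\qquad R_3=c_d\Big\{p\Big(\frac{\log n}n\Big)^{\gamma}\Big\}^{1-q}.$$

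Let $B_h=c_d(ph^\beta)^{1-q}$ and

$$h_1=\Big(\frac{\ell}{np}\Big)^{\frac1{2\beta+1}},\qquad h_2=\Big(\frac{p^{2q}\log n}{nc_d^2}\Big)^{\frac1{2\beta_q+1}}.$$

Direct substitution gives

$$R_1=B_{h_1},\qquad R_2=B_{h_2}=\mu_{h_2},\qquad \nu_h\le2ph^\beta\ \text{ for }h\ge h_1.\tag{4.1}$$

If $h\ge h_1$ and $ph^\beta+\mu_h\le1$, then Assumption 3 holds with $\iota=1/24$. To see this, note that $ph^\beta\vee\mu_h\ge p(\log n/n)^\gamma$, so $p\le n^\gamma$. Hence, for $\beta\ge3/2$,

$$(p/h)^{1+\frac1{2\beta}}\le p^{\frac{\beta+1}\beta}n^{\frac1{2\beta}}\le n^{\frac{\beta+1}{2\beta+1}+\frac1{2\beta}}\le n^{23/24}.$$

For $v=O(1)$, the choice $h^{2\beta+1}\asymp(\ell+p\log n)/(np)$ in Theorem 1 gives the rate $R_1+R_3$.

In Theorem 2 the best bandwidth is $h_1\vee h_2$, which depends on $q$ and $c_d$. We remove this dependence by the method of Lepski (1991). Let $\mathbb H$ be the set of $h=2^{-j}\ge h_1$ with $\nu_h+\mu_h\le1$. Use the estimators of Theorem 2 with $\iota=1/24$. For a sufficiently large constant $C_L$, set

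$$\widehat h=\max\big\{h\in\mathbb H:\ \|\widetilde\Sigma_h-\widetilde\Sigma_{h'}\|_{\mathcal U}\le C_L\mu_{h'}\text{ for all }h'\in\mathbb H\text{ with }h'<h\big\}.$$

**Theorem 3.** *Suppose that Assumptions 1, 2 and 4 hold, $\Sigma_0\in\mathcal S(q,c_d)$ and $R_1+R_2\to0$. With probability at least $1-C\log n/n$,*

$$\|\widetilde\Sigma_{\widehat h}-\Sigma_0\|_{\mathcal U}\le C(R_1+R_2).$$

*A bound of the same order holds for the inverses if $\inf_u\lambda_{\min}(\Sigma_0(u))\ge c$.*

For $q=0$, the ratio $R_3/(R_1+R_2)$ has order $\min\{(p\log n/\ell)^\gamma,\,c_d^{2\gamma}\}$. For example, take $\beta=2$, $d=n$ and $p\asymp c_d\asymp n^{1/5}$. Then $R_3$ diverges, while $R_1+R_2\asymp n^{-2/25}(\log n)^{2/5}$.

### 4.2 Lower bounds

Let $\mathcal P_1$ consist of the following models. The $U_t$ are independent and uniform on $\mathcal U$, and $X_{t+1}=\Sigma_0^{1/2}(U_t)\eta_{t+1}$, where the $\eta_t$ are independent standard normal vectors, independent of $\{U_t\}$. The matrix $\Sigma_0\in\mathcal S(q,c_d)$ has additive entries satisfying Assumption 2 with $L=3$, and $\lambda_{\min}(\Sigma_0(u))\ge1/2$ for all $u$. Let $\mathcal P_2$ be the subclass with $\|\Sigma_0\|_{\mathcal U}\le2$.

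All these models satisfy Assumption 1 and (3.2) with absolute constants. Those in $\mathcal P_2$ also satisfy Assumption 4.

**Theorem 4.** *Fix $\beta\ge3/2$ and $0\le q<1$, and let $d\ge n$ and $c_d\ge4$. Suppose that $R\to0$, where either*

*(i) $\mathcal P=\mathcal P_2$ and $R=R_1+R_2$; or*

*(ii) $\mathcal P=\mathcal P_1$, $q=0$ and $R=R_1+R_3$.*

*Then there is $c>0$ such that*

$$\liminf_{n\to\infty}\ \inf_{\check\Sigma}\ \sup_{\mathsf P\in\mathcal P}\mathsf P\big(\|\check\Sigma-\Sigma_0\|_{\mathcal U}\ge cR\big)\ge\frac14,$$

*where the infimum is over all estimators. In case (i), the same holds for estimation of $\Sigma_0^{-1}$.*

Part (i) matches Theorem 3, with no gap in logarithmic factors. Part (ii) matches Theorem 1 for $q=0$ and $v=O(1)$, so the faster rate cannot hold under Assumptions 1–3 alone. If $p\log n=O(\ell)$ and $R_1\to0$, then $R_2\le R_3=O(R_1)$, and part (i) matches Theorem 1 for every $q$. This case includes fixed $p$.

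## 5 Conclusion and extension

With many conditioning variables, the largest entrywise error does not determine the error of a sparse dynamic covariance estimator. In the correctly specified model of Assumption 4, the minimax rate is $R_1+R_2$ whenever it tends to zero, $d\ge n$ and $c_d\ge4$. The first term is the cost of an unknown sparsity pattern. The second is the cost of uniformity over the conditioning variables.

Some questions remain. We have not determined whether Theorem 1 is sharp when $q>0$ and $p\log n\gg\ell$, and our lower bounds do not cover $d<n$. The estimators use $\beta$, and the tuning constants depend on the constants in the assumptions. We have not studied finite-sample performance.

## Appendix A: Proofs of the main theorems

We use three known inequalities. First, let $\{\xi_t\}$ be stationary and centred, with $|\xi_t|\le M$ and mixing coefficients at most $e^{-c_0k}$. Put $\varsigma^2=\sum_{s\in\mathbb Z}|\mathsf{Cov}(\xi_0,\xi_s)|$. Theorem 2 of Merlevède, Peligrad and Rio (2009) gives, for $N\ge2$ and $c$ depending only on $c_0$,

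$$\mathsf P\Big(\Big|\sum_{t=1}^N\xi_t\Big|\ge y\Big)\le2\exp\Big(-\frac{cy^2}{N\varsigma^2+M^2+yM\log^2N}\Big).\tag{A.1}$$

This applies to bounded functions of $(U_t,X_{t+1})$, whose mixing coefficients are at most $\alpha(k-1)\wedge\frac14$.

Second, for variables with mixing coefficient $\alpha$ (Bosq, 1998, Chapter 1),

$$|\mathsf{Cov}(\xi,\xi')|\le4\alpha\|\xi\|_{L^\infty}\|\xi'\|_{L^\infty},\qquad |\mathsf{Cov}(\xi,\xi')|\le C\alpha^{1/2}\|\xi\|_{L^4}\|\xi'\|_{L^4}.\tag{A.2}$$

Third, if $\eta$ has independent centred coordinates with bounded sub-Gaussian norms, the Hanson–Wright inequality (Rudelson and Vershynin, 2013) states that

$$\mathsf P\big(|\eta^\intercal A\eta-\mathsf E\eta^\intercal A\eta|>y\big)\le2\exp\big\{-c\min\big(y^2/\|A\|_F^2,\ y/\|A\|_O\big)\big\}.\tag{A.3}$$

The following lemmas are proved in Appendix B. Put $\delta_n=n^{-\iota/3}$ and $x=\ell+p\log n$.

**Lemma 1.** *Under Assumptions 1 and 3, the event*

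$$\mathcal E=\big\{|\langle g,g'\rangle_l-\mathsf Eg(U_t)g'(U_t)|\le\delta_n\|g\|\,\|g'\|\ \text{ for all }g,g'\in\mathcal G,\ 0\le l\le J\big\}$$

*has probability at least $1-C/n$.*

**Lemma 2.** *Suppose that Assumptions 1–3 hold and $ph^\beta\le1$. On $\mathcal E$, for all $u,i,j,l$:*

*(i) $\|W_l\|\le C_1\sqrt D$ and $\|W_l\|_\infty\le C_1D$;*

*(ii) $\sum_tw_t^2(u)\le C_2D/n$ and $\max_t|w_t(u)|\le C_2D/n$;*

*(iii) $\big|\sum_tw_t(u)f_{ij}(U_t)-f_{ij}(u)\big|\le C(ph^\beta+1/n)$.*

**Lemma 3.** *Let $\Sigma$ be symmetric with $\max_i\sum_j|\sigma_{ij}|^q\le c_d$. If $\widehat\Sigma=\Sigma+\Delta_1+\Delta_2$ and $\|\Delta_1\|_{\max}\le\rho/4$, then*

$$\|s_\rho(\widehat\Sigma)-\Sigma\|_O\le3c_d\rho^{1-q}+6\|\Delta_2\|_F.$$

The two upper bounds rest on the next two propositions.

**Proposition 1.** *Suppose that Assumptions 1–3 hold, $\tau_h\log^4n\to0$ and $T=\log^2n$. With probability at least $1-C/n$, we have $\max_{i,j}\|\widehat f_{ij}-f_{ij}\|_\infty\le C\tau_h$.*

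**Proof.** Fix $i,j$ and drop them from the notation. Put $\varepsilon_t^{(T)}=Y_t^{(T)}-f(U_t)$, so that $|\varepsilon_t^{(T)}|\le C\log^2n$. By Lemma 2(iii), it suffices to bound $S_l(W_l)$ for $1\le l\le J$, where

$$S_l(W)=\frac1N\sum_{t\in I_l}W(U_t)\varepsilon_t^{(T)}.$$

Let $\mathcal W$ be the set of $W\in\mathcal G$ that satisfy the bounds of Lemma 2(i). First take a nonrandom $W\in\mathcal W$. Assumption 1(ii) gives $\|Y_t-Y_t^{(T)}\|_{L^4}\le n^{-10}$. By (2.1), $|\mathsf ES_l(W)|\le n^{-8}$. By (A.2), truncation changes the sum of absolute autocovariances of $W(U_t)\varepsilon_t$ by $o(1)$. By (3.2), that sum is therefore at most $CvD$.

Apply (A.1) with $M=CD\log^2n$. Since $\tau_h\log^4n\to0$, we have $Dx\log^4n/n\le\sqrt{Dx/n}$. Hence for any constant $A$ there is $C_A$ with

$$\mathsf P\big(|S_l(W)|>C_A\sqrt{vDx/n}\big)\le2e^{-Ax}.\tag{A.4}$$

Now fix a grid point $u$ and consider the random function $W_l$. As $\dim\mathcal G\le Cn^{1-\iota}$, the set $\mathcal W$ has an $n^{-2}$-net $\mathcal N\subset\mathcal W$ in the supremum norm with $\log|\mathcal N|\le Cn^{1-\iota}\log n$. For $W\in\mathcal N$, let $\mathcal A_W$ be the event that $W_l\in\mathcal W$ and $W$ is the first net point within $n^{-2}$ of $W_l$. These events are disjoint and belong to $\mathcal F_{(2l-1)N}$. Let $\mathcal B_W$ be the event in (A.4), which depends only on times after $2lN$. By the definition of $\alpha$-mixing,

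$$\sum_{W\in\mathcal N}\mathsf P(\mathcal A_W\cap\mathcal B_W)\le2e^{-Ax}+|\mathcal N|\,\alpha(N)\le2e^{-Ax}+e^{-cn}.$$

On $\mathcal A_W$ we have $|S_l(W_l)-S_l(W)|\le1/n$. There are at most $e^{Cx}$ choices of $i$, $j$, $l$ and the grid point, and $x=o(n)$. A union bound with $A$ large, together with Lemmas 1 and 2, completes the proof. □

**Proposition 2.** *Suppose that Assumptions 1–4 hold, $\nu_h+\mu_h\le1$ and $T=\infty$. With probability at least $1-C/n$, for every $u\in\mathcal U$ we can write*

$$\big[\widehat f_{ij}(u)-f_{ij}(u)\big]_{0\le i,j\le d}=E_1+E_2,\qquad \|E_1\|_{\max}\le C\nu_h,\qquad \|E_2\|_F\le C(\nu_h+\mu_h).$$

**Proof.** Let $\varepsilon_t=[\varepsilon_{t,ij}]_{0\le i,j\le d}$ and $Z(u)=\sum_tw_t(u)\varepsilon_t$. The bias in Lemma 2(iii) can be placed in $E_1$, so it suffices to decompose $Z(u)$ at grid points.

Write $(1,X_{t+1}^\intercal)^\intercal=a+\Gamma\eta_{t+1}$. Here $a$ and $\Gamma$ are $\mathcal F_t$-measurable, with $\|a\|+\|\Gamma\|_O\le C$. For a matrix $B$ with $\|B\|_F\le1$, put

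$$\xi_t=\mathsf{Tr}(B^\intercal\varepsilon_t)=\eta_{t+1}^\intercal\Gamma^\intercal B\Gamma\eta_{t+1}-\mathsf{Tr}(\Gamma^\intercal B\Gamma)+a^\intercal(B+B^\intercal)\Gamma\eta_{t+1}.$$

We have $\|\Gamma^\intercal B\Gamma\|_F\le C$, and the linear term is conditionally sub-Gaussian with bounded norm. By (A.3), $\xi_t$ is conditionally centred and sub-exponential. Thus $\mathsf E(e^{s\xi_t}\mid\mathcal F_t)\le e^{Cs^2}$ for $|s|\le c$.

Define

$$w_t'=w_t(u)\,I\Big(|w_t(u)|\le C_2D/n,\ \sum_{t'\le t}w_{t'}^2(u)\le C_2D/n\Big).$$

This is $\mathcal F_t$-measurable, and it equals $w_t(u)$ on $\mathcal E$. Successive conditioning gives $\mathsf E\exp(s\sum_tw_t'\xi_t-Cs^2\sum_tw_t'^2)\le1$, and hence $\mathsf E\exp(s\sum_tw_t'\xi_t)\le\exp(Cs^2D/n)$, for $|s|\le cn/D$. Also $Dx/n\le\nu_h^2+\mu_h^2\le1$. Markov's inequality now shows that, for any constant $A$,

$$\mathsf P\big(\mathcal E,\ \mathsf{Tr}(B^\intercal Z(u))>C_A\sqrt{Dx/n}\big)\le e^{-Ax}.\tag{A.5}$$

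Let $m=\lceil p\log n/\ell\rceil\wedge(d+1)^2$, so that $m\ell\le x$. For each set of $m$ entries, take a $1/2$-net of size at most $5^m$ of the unit Frobenius sphere supported on that set. The number of grid points, sets and net elements combined is at most

$$(n^2+1)^p(d+1)^{2m}5^m\le e^{Cx}.$$

By (A.5) and Lemma 1, with probability at least $1-C/n$, any $m$ entries of any $Z(u)$ have Euclidean norm at most $C\sqrt{Dx/n}\le C(\nu_h+\mu_h)$.

Let $E_2$ retain the $m$ entries of $Z(u)$ that are largest in absolute value. If any entries remain, then $m\ge x/(2\ell)$. Each remaining entry is therefore at most $C\sqrt{Dx/(nm)}\le C\sqrt{D\ell/n}\le C\nu_h$ in absolute value. □

**Proof of Theorem 1.** Proposition 1 and $\|f_{0i}\|_\infty\le L$ give $\sup_u\|\widehat\Sigma(u)-\Sigma^\circ(u)\|_{\max}\le C\tau_h\le\rho/4$. Zero entries are therefore estimated as zero, and Lemma 3 with $\Delta_2=0$ gives (i).

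For (ii), Weyl's inequality gives $\lambda_{\min}(\widetilde\Sigma_h(u))\ge c/2$ for every $u$. Now use $A^{-1}-B^{-1}=A^{-1}(B-A)B^{-1}$. □

**Proof of Corollary 1.** With one conditioning variable, (3.1) is trivial and the additive projection is $c_{ij,k}$. Proposition 1 shows that all the $c_{ij,k}$ are estimated with uniform error $C\tau_h$.

Apply (A.1) and (A.2) to the bounded variables $c_{ij,k}(U_{tk})$ and their pairwise products. With probability at least $1-C/n$, all their sample means are within $C(\sqrt{\ell/n}+\ell\log^2n/n)\le C\tau_h$ of their expectations. So $\mathsf EY_{t,ij}$ and $\Omega_{ij}$ are estimated with error $C\tau_h$.

Since $p$ is fixed and $\lambda_{\min}(\Omega_{ij})\ge c$, the bounded expression (2.3) is locally Lipschitz in these quantities, uniformly in $i,j,u$. The rest follows as in Theorem 1. □

**Proof of Theorem 2.** Work on the event of Proposition 2 and fix $u$. Row $0$ of the decomposition gives

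$$\widehat{\mathcal M}:=(\widehat f_{01},\dots,\widehat f_{0d})^\intercal=\mathcal M_0+e_1+e_2,\qquad \|e_1\|_{\max}\le C\nu_h,\qquad \|e_2\|\le C(\nu_h+\mu_h).$$

Put $\mathcal M'=\mathcal M_0+e_2$, so that $\|\mathcal M'\|\le C$. Then

$$\widehat{\mathcal M}\widehat{\mathcal M}^\intercal-\mathcal M_0\mathcal M_0^\intercal=\big(e_1\mathcal M'^\intercal+\mathcal M'e_1^\intercal+e_1e_1^\intercal\big)+\big(\mathcal M'\mathcal M'^\intercal-\mathcal M_0\mathcal M_0^\intercal\big).$$

The first bracket has entries bounded by $C\nu_h$. The second has Frobenius norm at most $C(\nu_h+\mu_h)$. Hence $\widehat\Sigma=\Sigma_0+\Delta_1+\Delta_2$, with $\|\Delta_1\|_{\max}\le\rho/4$ and $\|\Delta_2\|_F\le C(\nu_h+\mu_h)$. Lemma 3 and $\nu_h\le c_d\nu_h^{1-q}$ give (i). Part (ii) follows as in Theorem 1. □

**Proof of Theorem 3.** The set $\mathbb H$ has $O(\log n)$ elements, each satisfying Assumption 3. By Theorem 2 and (4.1), with the stated probability,

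$$\|\widetilde\Sigma_h-\Sigma_0\|_{\mathcal U}\le C(B_h+\mu_h)\quad\text{for all }h\in\mathbb H.\tag{A.6}$$

Let $h_\star$ be the smallest power of $2$ that is at least $h_1\vee h_2$. Then $B_{h_\star}\le2^\beta(R_1\vee R_2)\to0$ and $\mu_{h_\star}\le R_2\to0$. Also $\nu_{h_\star}\le2B_{h_\star}$, so $h_\star\in\mathbb H$.

Suppose that $h'\in\mathbb H$ and $h'<h_\star$. Then $h_1\le h'\le h_\star/2<h_2$. Consequently $B_{h'}\le B_{h_\star}\le2^\beta R_2\le2^\beta\mu_{h'}$ and $\mu_{h_\star}\le\mu_{h'}$. By (A.6), $h_\star$ passes every comparison in the definition of $\widehat h$ when $C_L$ is large.

Thus $\widehat h\ge h_\star$, and $\|\widetilde\Sigma_{\widehat h}-\widetilde\Sigma_{h_\star}\|_{\mathcal U}\le C_L\mu_{h_\star}$. Combining this with (A.6) at $h_\star$ proves the bound. The inverse is handled as before. □

**Proof of Theorem 4.** Fix a smooth $\phi$ supported in $(-1/2,1/2)$, with $\phi(0)=\sup|\phi|=1$ and $\int\phi=0$. For $z\in[h/2,1-h/2]^p$ and a small constant $\kappa\in(0,1/2)$, define

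$$g_z(u)=\kappa h^\beta\sum_{k=1}^p\phi\Big(\frac{u_k-z_k}h\Big),\qquad a=ph^\beta.$$

The components of $g_z$ have Hölder norm at most $1$. Under the uniform design,

$$\|g_z\|_\infty=g_z(z)=\kappa a,\qquad \|g_z\|^2\le\kappa^2ph^{2\beta+1}.$$

In Steps 1 and 2 we take $h=h_1$ and $h=h_2$ respectively. Step 2 is needed only when $h_2\ge h_1$, since otherwise $R_2\le R_1$. In both steps $c_da^{1-q}=B_h\to0$ and $a\ge n^{-\gamma}$. Put $m=\lfloor c_da^{-q}/4\rfloor\ge1$. Then

$$B_h/8\le ma\le B_h/4,\qquad m\le1/a\le d^\gamma.\tag{A.7}$$

*Step 1: the bound $R_1$.* Let $z=(1/2,\dots,1/2)$, $g=g_z$ and $G=\lfloor d/(2m)\rfloor\ge d/(4m)$. Consider $mG\times mG$ zero–one matrices whose columns are divided into $m$ groups of size $G$. Draw $F$ uniformly from those that have exactly one $1$ per group in every row and all column sums at most $2m$. This set is nonempty, since a balanced assignment has column sums $m$. Independently, draw $\omega$ uniformly from $\{0,1\}^{mG}$. Put $A=\mathrm{diag}(\omega)F$ and

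$$\Sigma_0(u)=I+g(u)\begin{pmatrix}0&A\\A^\intercal&0\end{pmatrix},$$

padding the last matrix with zeros. Each row has $\ell_q$ mass at most $1+2ma^q\le c_d$, and $\|\Sigma_0-I\|_{\mathcal U}\le2ma\to0$. So these models lie in $\mathcal P_2$.

Fix a row $i$ and condition on all other rows of $F$ and all other coordinates of $\omega$. In each group, fewer than $G/2$ columns already have sum $2m$. Row $i$ of $F$, denoted by $b$ and padded with zeros, selects one of the remaining columns in each group, uniformly and independently. With coordinate $i$ placed first,

$$\Sigma_0=\begin{pmatrix}1&\omega_igb^\intercal\\\omega_igb&S\end{pmatrix},\qquad S=I+gH,$$

where $H$ is a fixed symmetric zero–one matrix with row sums at most $2m$. Let $\mathsf P_0$ be the law of the sample when $\omega_i=0$. Let $\mathsf P_1$ be its law when $\omega_i=1$, averaged over $b$.

Let $\varphi_0,\varphi_1,\varphi_2$ be centred Gaussian densities with covariances $\Xi$, $\Xi+\Xi_1$ and $\Xi+\Xi_2$, all close to $I$. Direct integration gives

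$$\int\varphi_1\varphi_2/\varphi_0=\det\big(I-\Xi^{-1}\Xi_1\Xi^{-1}\Xi_2\big)^{-1/2}.$$

For two rows $b,b'$, the matrix product in this determinant is block diagonal, with blocks $g^2b^\intercal S^{-1}b'$ and $g^2S^{-1}bb'^\intercal$. The integral therefore equals $(1-g^2b^\intercal S^{-1}b')^{-1}$.

The matrix $\bar H=\sum_{j\ge0}(aH)^j$ dominates $|S^{-1}|$ entrywise. It is symmetric and has row sums at most $2$. So $y=\bar Hb'$ has entries in $[0,2]$ with sum at most $2m$, and $g^2b^\intercal y\le2ma^2\le1/2$. With $b'$ an independent copy of $b$, it follows that

$$1+\chi^2(\mathsf P_1,\mathsf P_0)\le\mathsf E\big(1+2\|g\|^2b^\intercal y\big)^n\le\mathsf Ee^{\theta b^\intercal y},\qquad \theta=2\kappa^2\log d.$$

By convexity, $e^{\theta y_j}-1\le y_je^{2\theta}/2$. Averaging over $b$ one group at a time gives

$$\mathsf E\big(e^{\theta b^\intercal y}\mid b'\big)\le\exp\big(2me^{2\theta}/G\big)\le\exp\big(8d^{\,2\gamma+4\kappa^2-1}\big).$$

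This tends to $1$ if $4\kappa^2<1-2\gamma$. Hence every estimator of $\omega_i$ errs with probability at least $1/2-o(1)$ under the prior, uniformly in $i$.

Given $\check\Sigma$, let $\check A$ be the block of $\check\Sigma(z)$ that estimates $\kappa aA$. Put $\check\omega_i=I\{(\check A\mathbf 1)_i>\kappa am/2\}$, and let $\pi$ be the fraction of indices with $\check\omega_i\ne\omega_i$. Since $A\mathbf 1=m\omega$,

$$\|\check\Sigma-\Sigma_0\|_{\mathcal U}\ge\frac{\|(\check A-\kappa aA)\mathbf 1\|}{\sqrt{mG}}\ge\frac{\kappa am}2\sqrt\pi.$$

As $\pi\le1$ and $\mathsf E\pi\ge1/2-o(1)$, we have $\mathsf P(\pi\ge1/4)\ge1/3-o(1)$. By (A.7), the loss on this event is at least $\kappa R_1/32$.

*Step 2: the bound $R_2$.* Let $e$ be the indicator vector of the first $m$ coordinates, and put $\Sigma_z=I+g_zee^\intercal$. Each row has $\ell_q$ mass at most $2+ma^q\le c_d$. By (A.7), these models lie in $\mathcal P_2$. From $ma\le B_{h_2}=\mu_{h_2}$ we obtain

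$$nm^2h^{2\beta+1}\le\log n.\tag{A.8}$$

In particular, $M=\lfloor1/h\rfloor$ satisfies $\log M\ge c\log n$.

Let each $z_k$ range over $\{(j-\frac12)h:1\le j\le M\}$. A Hamming ball of radius $p/2$ contains at most $2^pM^{p/2}$ such vectors. A maximal set $\mathcal Z$ with pairwise Hamming distances exceeding $p/2$ therefore has $\log|\mathcal Z|\ge c_1p\log n$, where $c_1$ does not depend on $\kappa$. Evaluating at $u=z$ shows that, for distinct $z,z'\in\mathcal Z$,

$$\|\Sigma_z-\Sigma_{z'}\|_{\mathcal U}\ge\kappa ma/2\ge\kappa R_2/16.$$

Put $y=mg_z(U_t)$, so that $|y|\le1/2$. By (A.8), the Kullback–Leibler divergence of the sample from the model with $g_z$ replaced by $0$ is

$$\frac n2\,\mathsf E\{y-\log(1+y)\}\le n\mathsf Ey^2\le\kappa^2p\log n.\tag{A.9}$$

By Fano's inequality (Tsybakov, 2009, Chapter 2), any estimator of $z$ has maximal error probability at least $1-(\kappa^2p\log n+\log2)/\log|\mathcal Z|$. This exceeds $1/2$ for small $\kappa$. A loss below $\kappa R_2/32$ would identify $z$, which proves the bound.

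Steps 1 and 2 prove (i) for $\Sigma_0$. Over $\mathcal P_2$, an estimator of $\Sigma_0^{-1}$ with error $\epsilon\le1/4$ can be symmetrised and inverted. This gives an estimator of $\Sigma_0$ with error at most $8\epsilon$, and so the bound for the inverse follows.

*Step 3: the bound $R_3$ for $q=0$.* Take $h=(\log n/n)^{1/(2\beta+1)}$ and $m=\lfloor c_d\rfloor$. Since $R_3=c_da\to0$, we have $m\le d$ and $a\to0$. With $e$ and $\mathcal Z$ constructed as in Step 2, put

$$\Sigma_z=I+(1+g_z)ee^\intercal.$$

These models lie in $\mathcal P_1$ and are separated by $\kappa ma/2\ge\kappa R_3/4$. The bound (A.9) holds with $y=mg_z(U_t)/(1+m)$, because $n\|g_z\|^2\le\kappa^2p\log n$. Fano's inequality gives the bound $R_3$. Since $\mathcal P_2\subset\mathcal P_1$, Step 1 completes (ii). □

## Appendix B: Proofs of the technical lemmas

We first record two properties of $Q_b$. Write $g\in\mathcal H$ as $\mathsf Eg(U_t)+\sum_kg_k$, with $\mathsf Eg_k(U_{tk})=0$. Expansion in Legendre polynomials on each cell gives $\sup|Q_bg_k|\le Cb^{-1/2}(\int_0^1g_k^2)^{1/2}$. Assumptions 1(iii)–(iv) and the Cauchy–Schwarz inequality then yield

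$$\|Q_bg\|_\infty\le C\sqrt{p/b}\,\|g\|.\tag{B.1}$$

On univariate functions, $Q_b$ is bounded in the supremum norm on each cell and reproduces polynomials of degree $r$. Taylor's theorem and Assumption 2 therefore give

$$\|f_{ij}-Q_bf_{ij}\|_\infty\le Cpb^\beta.\tag{B.2}$$

**Proof of Lemma 1.** Let $\psi$ be a vector of functions forming an orthonormal basis of $\mathcal G$ for $\|\cdot\|$. By (B.1) with $b=h_0$ and Assumption 3, both $\dim\mathcal G$ and $\sup_u\psi(u)^\intercal\psi(u)$ are at most $\bar D=Cn^{1-\iota}\le n$. Put $A_t=\psi(U_t)\psi(U_t)^\intercal-I$. Then

$$\mathsf EA_t=0,\qquad \|A_t\|_O\le\bar D,\qquad \|\mathsf EA_t^2\|_O\le\bar D.$$

We must show that the average of $A_t$ over each $I_l$ has operator norm at most $\delta_n$.

Fix $k=\lceil7/\iota\rceil$, and choose an integer $b\asymp\log n$ with $\alpha(b)\le n^{-6k}$. Divide $I_l$ into residue classes modulo $b$. Let $S$ be the average of $A_t$ over one class, whose size is $N'\ge cn/\log n$. Let $S'$ be the same average of independent copies.

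The matrix Bernstein inequality (Tropp, 2012) gives

$$\mathsf P(\|S'\|_O\ge y)\le2n\exp\{-cN'y^2/(\bar D+\bar Dy)\}.$$

Integration yields $\mathsf E\|S'\|_O^{2k}\le C(n^{-\iota}\log^2n)^k$.

Next, $\mathsf{Tr}\,S^{2k}$ is an average of terms $\mathsf{Tr}(A_{t_1}\cdots A_{t_{2k}})$. Each is a sum of at most $n^{2k}$ products of $2k$ entries, and each entry is bounded by $n$. In each product, group the factors by time. Distinct times are at least $b$ apart, so at most $2k-1$ applications of (A.2) give

$$\big|\mathsf E\,\mathsf{Tr}\,S^{2k}-\mathsf E\,\mathsf{Tr}\,S'^{2k}\big|\le8kn^{4k}\alpha(b)\le n^{-k}.$$

Hence $\mathsf E\|S\|_O^{2k}\le Cn(n^{-\iota}\log^2n)^k$. By convexity, the same bound holds for the average over $I_l$. Markov's inequality bounds the probability that its norm exceeds $\delta_n$ by $Cn(n^{-\iota/3}\log^2n)^k\le C/n$. A union bound over $l$ finishes the proof. □

**Proof of Lemma 2.** Work on $\mathcal E$, where $\|g\|^2/2\le\langle g,g\rangle_l\le2\|g\|^2$ for $g\in\mathcal G$. Define the norm

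$$\|g\|_*^2=\langle g,g\rangle_0+[g]^2/D.$$

By (B.1),

$$\|g\|_\infty\le[g]+\|Q_hg\|_\infty\le C\sqrt D\,\|g\|_*\qquad(g\in\mathcal G).\tag{B.3}$$

Let $a_l=\sup\{|\Lambda_l(g)|:g\in\mathcal G,\ \|g\|_*\le1\}$. By (B.3), $a_1\le C\sqrt D$. Optimality of $W_l$ among its scalar multiples gives $\|W_l\|_*^2=\Lambda_l(W_l)$, so $\|W_l\|_*\le a_l$. On $\mathcal E$,

$$|\Lambda_{l+1}(g)|\le2\delta_n\|W_l\|\,\|g\|\le4\delta_na_l\|g\|_*.$$

By induction,

$$a_l\le C\sqrt D\,(4\delta_n)^{l-1}.\tag{B.4}$$

Together with (B.3), this proves (i). Part (ii) follows because $J$ is fixed and $N\asymp n$. We also obtain

$$\sum_t|w_t(u)|\le\sum_{l=1}^J\langle W_l,W_l\rangle_l^{1/2}\le C\sqrt D.\tag{B.5}$$

For (iii), compare the objective in (2.4) at $W_l$ and at $W_l+sg$. Use $[W_l+sg]\le[W_l]+|s|[g]$, and let $s\to0$ from each side. This gives

$$|\langle W_l,g\rangle_0-\Lambda_l(g)|\le[W_l][g]/D\le a_l[g]/\sqrt D.\tag{B.6}$$

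The recursion in (2.4) telescopes:

$$\sum_tw_t(u)g(U_t)-g(\bar u)=\sum_{l=1}^J\big\{\langle W_l,g\rangle_0-\Lambda_l(g)\big\}-\Lambda_{J+1}(g).$$

By (B.4), (B.6) and $\delta_n^J\le n^{-2}$, the right side is at most $C[g]+C\|g\|_*/n$ in absolute value.

Take $g=Q_{h_0}f_{ij}$. The partitions are nested, so $Q_hg=Q_hf_{ij}$. By (B.2),

$$[g]\le Cph^\beta,\qquad \|g\|_*\le C,\qquad \|f_{ij}-g\|_\infty\le Cph_0^\beta\le Cph^\beta/\sqrt D.$$

By (B.5), replacing $g$ by $f_{ij}$ adds an error of at most $Cph^\beta$. Finally, $|f_{ij}(u)-f_{ij}(\bar u)|\le Lpn^{-2}\le L/n$. □

**Proof of Lemma 3.** Let $e_{ij}=|s_\rho(\widehat\sigma_{ij})-\sigma_{ij}|$. Suppose first that $|\Delta_{2,ij}|\le\rho/4$, so that $|\widehat\sigma_{ij}-\sigma_{ij}|\le\rho/2$. If $|\sigma_{ij}|\le\rho/2$, the entry is set to zero and $e_{ij}=|\sigma_{ij}|$. Otherwise $e_{ij}\le3\rho/2$. In both cases $e_{ij}\le3(|\sigma_{ij}|\wedge\rho)$.

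If instead $|\Delta_{2,ij}|>\rho/4$, then $e_{ij}\le5\rho/4+|\Delta_{2,ij}|\le6|\Delta_{2,ij}|$. Thus, for all $i,j$,

$$e_{ij}\le3|\sigma_{ij}|^q\rho^{1-q}+6|\Delta_{2,ij}|.$$

The operator norm of a matrix is at most that of any nonnegative matrix that dominates it entrywise in absolute value. The first term above forms a symmetric matrix with row sums at most $3c_d\rho^{1-q}$. The second forms a matrix with Frobenius norm $6\|\Delta_2\|_F$. □
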